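# The Price of Continuity in Equitable Partitioning for Dynamic Vehicle Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet of $m$ vehicles can serve a heavy stream of demands with density $f$ by dividing a planar environment into convex territories. Among divisions that do not depend on the load, the best ones are equitable for both $f$ and $f^{1/2}$. Equitability for $f$ alone may multiply the heavy-load system time by $m$. We ask how much of this factor is unavoidable when $f$ drifts and the territories must follow it without jumps. Throughout, territories are convex and equitable for $f$, and performance is measured by the standard heavy-load formula at the current density.

First, we show that if the partition is a continuous function of the current density, then the best worst-case factor is exactly $m$, and $m^{d-1}$ in dimension $d$. Second, we show that memory reduces the planar factor to a constant: at most $2m/(m-3)$ for prime $m\ge7$, and at most $8+o(1)$ in general. The factor nevertheless exceeds $1$ for every $m\ge2$. Finally, we show that in dimension $d\ge3$ memory brings the factor arbitrarily close to $1$. This follows from a ham sandwich theorem for moving measures: $k$ densities admit continuously moving, arbitrarily accurate convex equipartitions for every $m$ if and only if $d\ge2k-1$. Our rules are causal, but they are centralized and come with no bound on speed or computation.

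## I. INTRODUCTION

In the Dynamic Traveling Repairman Problem (DTRP), vehicles serve demands that appear at random times and places [2], [3]. A convenient way to coordinate them is to give each vehicle its own territory. Pavone, Frazzoli and Bullo [1] showed that the heavy-load performance of such a policy depends on how two measures are shared. The demand density $f$ determines the on-site work, and $f^{1/2}$ determines the travel. A convex partition that shares both equally always exists. However, the adaptive multi-vehicle policy of [1] uses the algorithm of [4], which shares only $f$, and its guarantee is weaker by a factor $m$.

One might expect a better partitioning algorithm to remove this factor. An adaptive algorithm, though, must do more than find a good partition. It should move the boundaries gradually as the demand changes, since a jump hands a whole area and its backlog to another vehicle at once. This suggests the question studied here: *can territories that move continuously remain equitable for both $f$ and $f^{1/2}$, and if not, how much is lost?*

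The contribution has three parts. First, we prove that the factor $m$ in [1] is the best possible for rules that depend continuously on the current density alone. Second, we construct a rule with hysteresis whose loss in the plane is bounded independently of $m$, and whose loss in dimension three or more is arbitrarily small. Third, we prove that some loss in the plane is unavoidable, even if the future is known. More generally, we find the exact dimension from which $k$ moving measures can be followed. A fixed family of $k$ measures needs dimension $k$, and a moving family needs dimension $2k-1$.

Section II collects the tools. Section III states the problem, reviews earlier work and gives the main theorems. Sections IV and V treat rules without and with memory. Section VI proves the lower bounds for rules with memory, and Section VII concludes.

## II. PRELIMINARIES

### A. Partitions and Measures

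Let $d\ge2$. A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. We give convex bodies the Hausdorff topology, which is also the topology defined by the volume of the symmetric difference [16]. A *convex $m$-partition* of a body $K$ is an ordered $m$-tuple of convex bodies with disjoint interiors and union $K$. It is *$\mu$-equitable* if each part has $\mu$-mass $1/m$.

A *$k$-system* $\Sigma=(K;\mu_1,\dots,\mu_k)$ consists of a convex body and $k$ probability measures whose densities are positive almost everywhere on $K$ and zero elsewhere. Systems converge if the bodies converge and the measures converge in the distance $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$.

The environment is a convex body $\mathcal Q$. Let $\mathcal F$ be the set of continuous, strictly positive probability densities on $\mathcal Q$, with the uniform norm. For $f\in\mathcal F$, let $\mu_f$ and $\nu_f$ be the probability measures with densities proportional to $f$ and $f^{1-1/d}$. We identify a density with its measure when convenient.

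### B. Power Diagrams

Distinct *sites* $z_1,\dots,z_n\in\mathbb R^d$ and *weights* $w_1,\dots,w_n\in\mathbb R$ define the convex cells

$$C_i=\{x\in\mathbb R^d:\langle z_i,x\rangle+w_i\ge\langle z_j,x\rangle+w_j\text{ for all }j\}.$$

Let $(K;\mu)$ be a $1$-system. For any sites, the weights can be chosen so that the cells have any prescribed positive $\mu$-masses with sum one [17]. We write $C_i(z)$ for the cells with equal masses. Estimates like part (a) below appear in [18].

*Lemma 2.1 (Stability of the cells):*

(a) Let $C_i$ and $C_i'$ be cells with the same sites and the same prescribed masses, for $\mu$ and $\mu'$ respectively. Then $\mu(C_i\triangle C_i')\le2\|\mu-\mu'\|$. In particular, $C_i\cap K$ is uniquely determined.

(b) Let $z$ converge to an $n$-tuple whose distinct entries are $y_1,\dots,y_q$, and let $S_l$ be the set of indices of the sites tending to $y_l$. Then $\bigcup_{i\in S_l}C_i(z)$ converges in $\mu$-measure to the $l$th cell of the diagram with sites $y_1,\dots,y_q$ and masses $|S_1|/n,\dots,|S_q|/n$.

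*Proof:* (a) Order the indices so that $w_i'-w_i$ is nonincreasing. Put $A_j=C_1\cup\dots\cup C_j$, and define $A_j'$ likewise. Then $A_j\subset A_j'$, so

$$\mu(A_j'\setminus A_j)=\mu(A_j')-\mu'(A_j')\le\|\mu-\mu'\|.$$

Up to null sets, $C_j\triangle C_j'\subset(A_j'\setminus A_j)\cup(A_{j-1}'\setminus A_{j-1})$.

(b) Normalize $w_1=0$. Every cell meets $K$, so the weights stay bounded. Along a subsequence on which they converge, the maximum of the affine functions indexed by $S_l$ tends to an affine function with gradient $y_l$. The unions therefore converge almost everywhere to the cells of a diagram with the stated sites and masses. By (a), the limit does not depend on the subsequence. ∎

Given a $k$-system, we always form the cells with $\mu=\mu_1$. By Lemma 2.1 and absolute continuity, the bodies $C_i(z)\cap K$ depend continuously on $(\Sigma,z)$. So do the systems obtained by conditioning all the measures on one of these bodies. Moreover, the masses $\mu_j(C_i(z))$ are continuous in $\Sigma$ *uniformly in $z$*.

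### C. Configuration Spaces

Let $p$ be prime, and let $X$ be the space of ordered $p$-tuples of distinct points of $\mathbb R^d$. The group $G=\mathbb Z/p$ acts freely on $X$ by cyclic shifts. Put $N=(d-1)(p-1)$. All cohomology has coefficients in $\mathbb F_p$, and $H_G^*$ denotes Borel cohomology.

For each $n$, let $e_n$ generate the one-dimensional space $H^n(BG)$. We use the same symbol for its image in the cohomology of any $G$-space. In $H^*(BG)$, the product $e_ne_{n'}$ is nonzero unless $p$, $n$ and $n'$ are all odd. We need three results of F. Cohen [19]. See [20, Section 6] for the first two and [21] for the third.

- **(F1)** The class $e_n$ is nonzero in $H_G^n(X)$ for $n\le N$.
- **(F2)** For $0<n<N$, the $\mathbb F_p[G]$-module $H^n(X)$ is free.
- **(F3)** For $0<n<N$, the space $H_n(X)$ is spanned by *cluster classes*. Each such class comes with a partition $S_1,\dots,S_q$ of the indices, with $q\ge2$, and distinct points $y_1,\dots,y_q$. For every $\eta>0$, it is represented by a cycle on which the sites indexed by $S_l$ stay within $\eta$ of $y_l$.

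Let $\operatorname{res}:H_G^*(X)\to H^*(X)$ be the map that forgets the action.

*Lemma 2.2:* Let $0<n<N$ and $\alpha\in H_G^n(X)$. If $\operatorname{res}\alpha=0$, then $\alpha\in\mathbb F_p\,e_n$. In every case, $e_1\alpha\in\mathbb F_p\,e_1e_n$.

*Proof:* By (F2), the only nonzero terms of total degree $n$ in the Serre spectral sequence lie on the two axes. This gives the first claim. Every invariant element of a free module is a norm, so $\operatorname{res}\alpha=\operatorname{res}\operatorname{tr}\gamma$ for some $\gamma$, where $\operatorname{tr}$ is the transfer. Hence $\alpha=ce_n+\operatorname{tr}\gamma$. Finally, $e_1\operatorname{tr}\gamma=\operatorname{tr}(\operatorname{res}e_1\cdot\gamma)=0$. ∎

### D. Prescribing the Two Measures

Although $\nu_f$ is determined by $\mu_f$, convex sets cannot detect any relation between them.

*Lemma 2.3:* Let $\varphi$ be a bounded probability density on $\mathcal Q$. Let $\psi_s$ be probability densities on $\mathcal Q$ that depend continuously in $L^1$ on a parameter $s$ in a compact metric space. For every $\varepsilon>0$ there is a continuous family $f_s\in\mathcal F$ such that, for all $s$ and all convex $C\subset\mathcal Q$,

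$$|\mu_{f_s}(C)-\varphi(C)|\le\varepsilon,\qquad|\nu_{f_s}(C)-\psi_s(C)|\le\varepsilon .$$

*Proof:* Put $\theta=1-1/d$ and $\eta=\varepsilon/2$. Convolve $\psi_s$ with a narrow Gaussian, restrict to $\mathcal Q$, and normalize. This gives a continuous family $h_s\in\mathcal F$ with $\|h_s-\psi_s\|\le\eta$. Choose $\gamma>0$ such that $\gamma\int h_s^{1/\theta}\le\eta$ for all $s$.

Take a fine cubic grid, and move the $\varphi$-mass of each cube to a continuous bump inside that cube and inside $\mathcal Q$. Call the resulting density $\chi$. The cubes meeting the boundary of a convex set $C\subset\mathcal Q$ have total volume tending to zero with the mesh, uniformly in $C$. We may therefore assume $|\chi(C)-\varphi(C)|\le\eta$. By Hölder's inequality, narrowing the bumps gives $\int\chi^\theta\le\eta\gamma^\theta$.

Let $f_s$ be proportional to $\chi+\gamma h_s^{1/\theta}$. Then $\|\mu_{f_s}-\chi\|\le\eta$. The inequalities

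$$\gamma^\theta h_s\le(\chi+\gamma h_s^{1/\theta})^\theta\le\gamma^\theta h_s+\chi^\theta$$

give $\|\nu_{f_s}-h_s\|\le\eta$. ∎

Thus $f_s$ describes many small fixed centers of demand, together with a sparse background that moves.

## III. PROBLEM FORMULATION AND EXISTING RESULTS

### A. Problem Formulation

Demands arrive at rate $\lambda$, have locations with density $f$, and need mean on-site time $\bar s$. There are $m\ge2$ vehicles of speed $v$, and the load factor is $\varrho=\lambda\bar s/m$. Each vehicle runs the same single-vehicle policy in its own convex territory $\mathcal Q_i$. Following [1, Section VI], we take the heavy-load system time of a single vehicle to be

$$\bar T=\kappa\,\frac{\lambda^{d-1}\left(\int f^{1-1/d}\right)^d}{v^d(1-\varrho)^d}. \tag{1}$$

For $d=2$ this is the expression used in [1], [3]. For $d\ge3$ it is the analogue given by the scaling of traveling salesman tours. The constant $\kappa$ depends on the single-vehicle policy and cancels from all our results.

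We consider partitions chosen independently of the load. Such a partition must be $\mu_f$-equitable, since otherwise some vehicle is overloaded as $\varrho\to1^-$. Territory $i$ then has arrival rate $\lambda/m$ and density $mf$. By (1), its system time is $(m\nu_f(\mathcal Q_i))^d$ times that of a partition equitable for both measures. Averaging over demands gives the *performance ratio*

$$R(P,f)=\frac1m\sum_{i=1}^m\bigl(m\,\nu_f(\mathcal Q_i)\bigr)^d,\qquad P=(\mathcal Q_1,\dots,\mathcal Q_m).$$

It satisfies

$$1\le R(P,f)\le\bigl(m\max_i\nu_f(\mathcal Q_i)\bigr)^{d-1}\le m^{d-1}. \tag{2}$$

When the density drifts, we evaluate $R$ at the current density. We do not model queueing transients.

*Definition 3.1:* A *memoryless rule* is a continuous map that assigns a $\mu_f$-equitable convex $m$-partition $P(f)$ to each $f\in\mathcal F$. A *tracking rule* assigns to each continuous path $(f_t)_{t\ge0}$ in $\mathcal F$ a continuous path of $\mu_{f_t}$-equitable convex $m$-partitions $P_t$. It must be *causal*, meaning that $P_t$ depends only on $(f_s)_{s\le t}$.

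Let $R_{\rm ml}(m)$ be the infimum over memoryless rules of the supremum of $R$ over all densities. Let $R_{\rm tr}(m)$ be the infimum over tracking rules of the supremum of $R$ over all paths and times. Every memoryless rule is a tracking rule.

### B. Existing Results

Any two planar densities have a common equitable convex $m$-partition [6], [7]. The same holds for $d$ densities in $\mathbb R^d$ [8]–[10], and it fails for $d+1$. Hence $R=1$ is attainable for each fixed $f$. This is used for routing in [1, Theorem 6.1] and [5]. The planar bound $R\le m$ is [1, Theorem 6.6]. We take from [8]–[10] the use of power diagrams, configuration spaces and induction over prime factors.

Results with a parameter have addressed other questions. The dynamic ham sandwich theorems of [12] find one instant at which an additional measure is bisected. The argument of [11] follows solutions through a family of problems, but those solutions need not form a graph over the parameter. To our knowledge, no earlier work determines when equipartitions can be followed continuously in time.

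The worst-case ratio of continuous solutions is the *topological stability ratio* of [13]. A gap between algorithms with and without state was shown for shape descriptors in [14].

### C. Main Results

*Theorem 3.2 (Price of continuity):* For every convex body $\mathcal Q\subset\mathbb R^d$ and every $m\ge2$:

1) $R_{\rm ml}(m)=m^{d-1}$.

2) If $d=2$, then $R_{\rm tr}(m)\ge1+1/(64m)$, and $R_{\rm tr}(2)=2$. Moreover,
$$R_{\rm tr}(m)\le\frac{2m}{m-3}\quad\text{for prime }m\ge7,\qquad\limsup_{m\to\infty}R_{\rm tr}(m)\le8 .$$

3) If $d\ge3$, then $R_{\rm tr}(m)=1$.

*Theorem 3.3 (Equipartition of moving measures):* Let $d,k\ge2$.

1) Suppose $d\ge2k-1$. For every $m\ge2$ and $\varepsilon>0$, a causal rule assigns to each continuous path of $k$-systems a continuous path of $\mu_1$-equitable convex $m$-partitions with $|\mu_j(\mathcal Q_i)-1/m|\le\varepsilon$ for all $i$ and $j$, at all times.

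2) Suppose $d\le2k-2$. Then this fails for $m=2$ and some $\varepsilon>0$. It fails even if the path is known in advance and $\mu_1$ is also allowed an error $\varepsilon$.

## IV. MEMORYLESS RULES

### A. Analysis

Every memoryless rule can be made to give almost all of $\nu_f$ to one vehicle. Exact equitability is not needed for this.

*Theorem 4.1:* For every $\varepsilon>0$ there is a compact family $\mathcal F_\varepsilon\subset\mathcal F$ with the following property. If $P$ is a continuous map from $\mathcal F_\varepsilon$ to convex $m$-partitions, and $\mu_f(\mathcal Q_1(f))\ge1/(2m)$ for all $f\in\mathcal F_\varepsilon$, then $\nu_f(\mathcal Q_1(f))\ge1-\varepsilon$ for some $f\in\mathcal F_\varepsilon$.

*Proof:* Assume $\varepsilon<1/(4m)$. The convex bodies in $\mathcal Q$ of volume at least $|\mathcal Q|/(4m)$ form a compact set. Hence there is $r_0>0$ such that each of them contains the ball of radius $r_0$ about its centroid.

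Let $\varphi$ be uniform on $\mathcal Q$. For $x\in\mathcal Q$, let $\psi_x$ be uniform on $B(x,r_0)\cap\mathcal Q$. Let $\mathcal F_\varepsilon=\{f_x\}$ be the family given by Lemma 2.3. Then $|\mathcal Q_1(f_x)|\ge|\mathcal Q|/(4m)$ for every $x$.

The map that sends $x$ to the centroid of $\mathcal Q_1(f_x)$ is continuous from $\mathcal Q$ to itself. By Brouwer's theorem it has a fixed point $x$. At that point $\mathcal Q_1(f_x)\supset B(x,r_0)$, so $\nu_{f_x}(\mathcal Q_1(f_x))\ge1-\varepsilon$. ∎

*Proof of Theorem 3.2, part 1:* Theorem 4.1 gives $R_{\rm ml}(m)\ge m^{d-1}(1-\varepsilon)^d$ for every $\varepsilon$. Conversely, fixing the sites of a power diagram gives a memoryless rule, and (2) applies. ∎

### B. Discussion

Theorem 4.1 also limits iterative algorithms. Suppose the convex partition at each fixed time depends continuously on $f$, as it does for a well-posed flow from a fixed initial state. At every time, some density in $\mathcal F_\varepsilon$ then leaves the first territory either with less than half its share of $\mu_f$, or with almost all of $\nu_f$. Such an algorithm cannot converge to simultaneous equitability uniformly on this compact family.

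*Remark 4.2:* The obstruction is already present near the uniform density. Repeat the proof with $f_x$ proportional to $1$ plus a small nonnegative bump supported in $B(x,r_0)$. At the fixed point, $f_x$ equals its minimum outside $\mathcal Q_1$ and exceeds it on part of $\mathcal Q_1$. Equal $\mu_{f_x}$-masses then force $\nu_{f_x}(\mathcal Q_1)<1/m$. So no continuous choice of simultaneously equitable partitions exists on any neighborhood of the uniform density.

*Remark 4.3:* Independence of the load is essential. If $\varrho$ is known, take a partition equitable for the single measure $\varrho\mu_f+(1-\varrho)\nu_f$. The load $\varrho_i$ of territory $i$ satisfies $1-\varrho_i=m(1-\varrho)\nu_f(\mathcal Q_i)$. The factors $\nu_f(\mathcal Q_i)$ then cancel in (1), and the formula gives ratio $1$ in every territory.

## V. THE HYSTERESIS RULE

We first treat a prime number $p$ of vehicles. Given a $k$-system with $k\ge2$, let $\Pi$ be the product of $k-1$ copies of the simplex of probability vectors in $\mathbb R^p$. Define

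$$\Phi:X\to\Pi,\qquad\Phi_{j,i}(z)=\mu_j(C_i(z)),\qquad2\le j\le k,\ \ 1\le i\le p,$$

and put $g=\max_{j,i}\Phi_{j,i}$. The map $\Phi$ is continuous and $G$-equivariant. By Section II-B, $g$ depends continuously on the system in the uniform norm.

We work in one of two regimes, each of which fixes an integer $r$ and a class $\omega$:

- **Regime A:** $d\ge2k-1$, $\ r=p$, $\ \omega=1$.
- **Regime B:** $d=k=2$, $\ p\ge7$, $\ r=2\lfloor(p-2)/4\rfloor+1\ge(p-3)/2$, $\ \omega=e_1$.

Put $b=(k-1)(r-1)$. In both regimes $0<b<N$ and $2b+\deg\omega\le N$, and $b$ is even if $p$ is odd. Therefore (F1) gives

$$\omega e_b^2\ne0\quad\text{in }H_G^*(X). \tag{3}$$

Call an invariant open set $V\subset X$ *large* if $\omega e_b\ne0$ in $H_G^*(V)$. An invariant open superset of a large set is large. Lemma 5.2 below shows that, for $a>1/r$, exactly one connected component of $\{g<a\}$ is invariant and large. We denote it by $E(g,a)$. The rule keeps the sites in this component.

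---

**Algorithm 1: Hysteresis Rule**

**Input:** a tolerance $\delta>0$, and a continuous path of systems with associated functions $g_t$. Put $a_l=1/r+l\delta$. All choices below are made by a fixed choice function.

1. Set $t_0=0$. Choose $\zeta_0\in E(g_0,a_1)$, and let $\gamma_0$ be the constant path at $\zeta_0$.
2. **For** $n=0,1,2,\dots$ **do** steps 3 and 4.
3. For $t\ge t_n$, put $u(t)=\delta^{-1}\max_{t_n\le s\le t}\|g_s-g_{t_n}\|_\infty$. Use the $\mu_1$-equitable diagram with sites $\gamma_n(u(t))$ until the first time $t_{n+1}$, if any, at which $u=1$.
4. Choose $\zeta_{n+1}\in E(g_{t_{n+1}},a_1)$ and a path $\gamma_{n+1}:[0,1]\to E(g_{t_{n+1}},a_2)$ from $\zeta_n$ to $\zeta_{n+1}$.

---

### A. Analysis for a Prime Number of Vehicles

*Theorem 5.1 (Performance of the hysteresis rule):* In both regimes, Algorithm 1 is well defined and causal. It produces a continuous path of $\mu_1$-equitable convex $p$-partitions in which every part has $\mu_j$-mass less than $1/r+3\delta$, for every $j\ge2$.

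The proof rests on the following lemma. Its first step is a standard index bound for partial coincidences, as in [15]. Its conclusion generalizes the fact that two noncontractible loops in the projective plane must meet.

*Lemma 5.2 (Unique large component):* For every $k$-system and every $a>1/r$, the set $U=\{g<a\}$ has exactly one connected component that is invariant and large.

*Proof:* *Step 1: localizing $e_b$.* Let $\Pi_>$ be the set of points of $\Pi$ with some coordinate greater than $1/r$. At such a point, one of the $k-1$ probability vectors attains its maximum at most $r-1$ times. Hence $\Pi_>$ is covered by the $b$ invariant open sets

$$O_{j,l}=\{\text{the }l\text{th largest entry of vector }j\text{ exceeds its }(l+1)\text{th largest entry}\},\qquad1\le l\le r-1 .$$

On $O_{j,l}$, the set of indices of the $l$ largest entries is locally constant and equivariant. Since $G$ acts freely on proper nonempty sets of indices, $O_{j,l}$ maps equivariantly to $G$. An invariant partition of unity now maps $\Pi_>$ equivariantly to the join of $b$ copies of $G$. This is a free $G$-complex of dimension $b-1$, so $e_b$ vanishes on $\Pi_>$.

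Thus $e_b$ lifts to a class $\tau\in H_G^b(\Pi,\Pi_>)$. Put $Z=\{g\le1/r\}\subset U$. Then $e_b\in H_G^b(X)$ is the image of $\Phi^*\tau\in H_G^b(X,X\setminus Z)$.

*Step 2: existence.* The open sets $U$ and $X\setminus Z$ cover $X$, and $e_b$ vanishes on the second. If $\omega e_b$ vanished on the first, then $\omega e_b^2$ would vanish on $X$, contrary to (3). So $U$ is large.

It follows that the preimage $V$ of some component of $U/G$ is large. If $V$ were disconnected, then $G$, having prime order, would permute its components freely. Every $e_n$ with $n>0$ would then vanish on $V$. Hence $V$ is connected.

*Step 3: uniqueness.* Write $U=U_1\sqcup U_2$ with both sets open and invariant. We show that they cannot both be large. The sets $Z_i=Z\cap U_i$ are closed in $X$, and excision gives

$$H_G^b(X,X\setminus Z)\cong H_G^b(X,X\setminus Z_1)\oplus H_G^b(X,X\setminus Z_2).$$

Splitting $\Phi^*\tau$ accordingly gives $e_b=\alpha_1+\alpha_2$ in $H^b_G(X)$, where $\alpha_i$ vanishes on $X\setminus Z_i$. We claim that

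$$\omega\alpha_i=c_i\,\omega e_b\quad\text{for some }c_i\in\mathbb F_p. \tag{4}$$

Given (4), we have $c_1+c_2=1$, so we may assume $c_1\ne0$. Since $\alpha_1$ vanishes on $U_2$, so does $\omega e_b$. Thus $U_2$ is not large.

In Regime B, claim (4) is the second part of Lemma 2.2. In Regime A, the first part of that lemma reduces (4) to $\operatorname{res}\alpha_i=0$, which we prove next.

*Step 4: $\operatorname{res}\alpha_i=0$ in Regime A.* Here $\Pi$ has dimension $b$, and $\Pi\setminus\Pi_>$ consists of the center $o$ of $\Pi$. Let $D$ be a small closed ball about $o$, inside the relative interior of $\Pi$, with $\Phi^{-1}(D)\subset U$. We now forget the group action.

For every $x\in D$, the map $H^b(\Pi,\Pi\setminus\{x\})\to H^b(\Pi,\Pi\setminus D)$ is an isomorphism. So the image of $\tau$ in the second group comes from a class $\tau_x$ in the first. The splitting along $U_1$ and $U_2$ commutes with these maps. Hence $\operatorname{res}\alpha_i$ is the image of the $U_i$-summand of $\Phi^*\tau_x$. In particular,

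$$\operatorname{res}\alpha_i\text{ vanishes on }X\setminus\Phi^{-1}(x)\quad\text{for every }x\in D. \tag{5}$$

Take a cluster class from (F3), with first block $S_1$. The linear function $L(x)=\sum_{l\in S_1}x_{2,l}$ is not constant on $D$, because $S_1$ is proper and nonempty. On the other hand,

$$L(\Phi(z))=\mu_2\Bigl(\bigcup_{l\in S_1}C_l(z)\Bigr).$$

By Lemma 2.1(b), this quantity varies arbitrarily little along a representing cycle whose clusters are small enough. Such a cycle misses $\Phi^{-1}(x)$ for some $x\in D$. By (5), $\operatorname{res}\alpha_i$ evaluates to zero on it. Cluster classes span $H_b(X)$, so $\operatorname{res}\alpha_i=0$. ∎

*Proof of Theorem 5.1:* Since $\|g_{t_{n+1}}-g_{t_n}\|_\infty=\delta$, both $E(g_{t_n},a_1)$ and $E(g_{t_{n+1}},a_1)$ lie in $\{g_{t_{n+1}}<a_2\}$. Both are connected, invariant and large. By Lemma 5.2, both lie in $E(g_{t_{n+1}},a_2)$. This is a connected open subset of a manifold, so the path in step 4 exists.

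The times $t_n$ have no finite accumulation point, because $t\mapsto g_t$ is continuous in the uniform norm. The sites move continuously within each stage, and consecutive stages meet at $\zeta_n$. Hence the partition moves continuously. Only past data are used. During stage $n$, the current sites $z$ satisfy $g_t(z)\le g_{t_n}(z)+\delta<a_3$. ∎

### B. Extension to Any Number of Vehicles

*Proof of Theorem 3.3, part 1, and Theorem 3.2, part 3:* It suffices to obtain $\mu_j(\mathcal Q_i)\le(1+\eta)/m$ for arbitrary $\eta>0$, since the masses sum to one. Regime A gives this for prime $m$.

For $m=pm'$, first run the rule for $p$ parts. Conditioning the measures on any one part gives a continuous path of $k$-systems. Run the rule for $m'$ parts on each of these paths. The result is continuous, causal and $\mu_1$-equitable, and the error factors multiply. Induction on $m$ proves the first claim.

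Taking $k=2$ and the system $(\mathcal Q;\mu_f,\nu_f)$, and using (2), gives $R_{\rm tr}(m)=1$ for $d\ge3$. ∎

*Proof of the upper bounds in Theorem 3.2, part 2:* For prime $m\ge7$, Regime B and (2) give $R_{\rm tr}(m)\le m/r\le2m/(m-3)$.

For general $m$, multiplying over prime factors would accumulate the loss, so we use sums of primes instead. Every sufficiently large odd $n$ is a sum of three primes, each equal to $(1/3+o(1))n$ [22]. If $m$ is even, first subtract an odd prime of size $(1/4+o(1))m$. Thus every sufficiently large $m$ is a sum of at most four primes $p_l\ge(1/4-o(1))m$.

Cut $\mathcal Q$ by vertical lines into slabs of $\mu_f$-masses $p_l/m$. The slabs depend continuously on $f$. In slab $l$, run Algorithm 1 with $p_l$ parts on the conditioned measures, with $\delta=m^{-2}$. Every territory then has $\mu_f$-mass $1/m$ and $\nu_f$-mass at most

$$\max_l\frac{2}{p_l-3}+3\delta\le\frac{8+o(1)}{m}.$$

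Now apply (2). ∎

### C. Discussion

The guarantee holds in every territory, as well as on average. The rule is driven by changes in the data, so the territories stop when the density stops.

The role of the dimension is visible in (3). Existence of an equipartition needs a nonzero class of degree $(k-1)(p-1)$. Our uniqueness argument needs its square, which leads to $d\ge2k-1$. For two measures in the plane that square vanishes. Regime B asks instead that roughly the largest half of the shares be equal. This halves the degree and produces the factor $2$.

## VI. LIMITS OF TRACKING

The bounds in this section hold even if the whole path is known in advance. In both examples, the solutions could be followed continuously only by going backward in time.

### A. The Plane

*Theorem 6.1:* Let $d=2$ and $m\ge2$. There is a continuous path $(f_t)_{-1\le t\le1}$ in $\mathcal F$ along which every continuous path of $\mu_{f_t}$-equitable convex $m$-partitions has

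$$|m\,\nu_{f_t}(\mathcal Q_i)-1|>1/8\quad\text{for some }t\text{ and }i.$$

For $m=2$ and any $\varepsilon>0$, there is a path that forces $\nu_{f_t}(\mathcal Q_i)>1-\varepsilon$ for some $t$ and $i$.

In the plane, $R-1=\frac1m\sum_i(m\nu_f(\mathcal Q_i)-1)^2$. Theorem 6.1 and (2) therefore give the remaining claims of Theorem 3.2.

*Proof:* Choose affine coordinates in which $\mathcal Q\supset[-2,2]\times[-4,4m]$. Measure mass in units of $1/(4m)$, so that a fair share is $4$. For small $\delta>0$, define the *left bar* and the *right bar* as

$$[-1-\delta,-1]\times[-3,4m-5]\qquad\text{and}\qquad[1,1+\delta]\times[-3,4m-5].$$

Each carries a uniform mass of one unit per unit of height. A *spot* is a square of side $\delta$ carrying two units uniformly. Let $\varphi$ consist of the left bar and a spot centered at $(1/2,0)$. Let $\psi_t$ consist of the right bar and a spot centered at $(-1/2,t)$.

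Take $f_t$ from Lemma 2.3 with error $\delta$. Below, $m$ is fixed, and $o(1)$ refers to $\delta\to0$, uniformly in $t$ and in the partition. Suppose the first assertion fails. Up to $o(1)$, every territory then has $\varphi$-mass $4$ and $\psi_t$-mass between $7/2$ and $9/2$.

*Step 1: the lowest territory is cut off by a line.* A spot carries only two units, so every territory meets both bars and crosses the strip $|x|<1$. The territories are therefore ordered vertically in this strip. By continuity, the order does not change with time. Let $\mathcal Q_1$ be the lowest and $\mathcal Q_2$ the next.

A line $\ell$ separates $\mathcal Q_1$ from $\mathcal Q_2$. Within the strip, $\mathcal Q_1$ is exactly the part of $\mathcal Q$ below $\ell$. Hence $\ell$ is unique and moves continuously. It meets both bars, so its slope is bounded.

Every other territory lies above $\ell$ in the strip and meets both bars. By convexity, it reaches at most $O(\delta)$ below $\ell$ inside a bar. Up to $o(1)$, the masses of $\mathcal Q_1$ are thus the masses below $\ell$.

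*Step 2: the line is determined by its slope.* Write $\ell$ as $y=c+sx$, and let $\sigma\in[0,2]$ be the mass of the fixed spot below it. Then

$$(c-s+3)+\sigma=4+o(1).$$

The left side increases with $c$ at rate at least one. Moreover, $\sigma$ passes from $0$ to $2$ within $O(\delta)$ of $c+s/2=0$. This determines $c$ up to $o(1)$. It therefore also determines the heights $H(s)$ and $W(s)$ of $\ell$ at $x=-1/2$ and $x=1$:

| | $s\le-2/3$ | $-2/3\le s\le2/3$ | $s\ge2/3$ |
|---|---|---|---|
| $c$ | $s+1$ | $-s/2$ | $s-1$ |
| $H(s)$ | $s/2+1$ | $-s$ | $s/2-1$ |
| $W(s)$ | $2s+1$ | $s/2$ | $2s-1$ |

*Step 3: the contradiction.* Let $\sigma'\in[0,2]$ be the mass of the moving spot below $\ell$. The $\psi_t$-mass of $\mathcal Q_1$ is $W(s)+3+\sigma'+o(1)$, so

$$|W(s)+\sigma'-1|\le1/2+o(1). \tag{6}$$

This gives $|s|\le5/4+o(1)$, and hence $|H(s)|\le2/3$. At $t=-1$ the moving spot is therefore below $\ell$, and (6) gives $s\le-3/4+o(1)$. At $t=1$ it is above $\ell$, and $s\ge3/4-o(1)$.

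So there are times $t'<t''$ at which $s=-2/3$ and $s=2/3$, respectively. At both times $|W(s)|=1/3$. Then (6) forces $0<\sigma'<2$, which means that $\ell$ meets the moving spot. Consequently

$$t'=H(-2/3)+o(1)=2/3+o(1),\qquad t''=H(2/3)+o(1)=-2/3+o(1).$$

For small $\delta$ this contradicts $t'<t''$.

For the second assertion, keep $\varphi$ and put all the mass of $\psi_t$ in the moving spot. The two territories are divided by a line. If each has at least the fraction $\varepsilon$ of $\nu_{f_t}$, then for small $\delta$ the line meets the moving spot. It also meets the left bar, so Step 2 applies and $H(s)=t+o(1)$ at all times. Thus $s$ travels from $-4+o(1)$ to $4+o(1)$, and the same two times give a contradiction. ∎

### B. Sharpness of the Dimension

*Proof of Theorem 3.3, part 2:* Repeating a measure only increases $k$, so we may replace $k$ by $\min(k,d)$. Thus $k\le d\le2k-2$. Put $n=d-k+1$, so that $n\ge1$ and $2n\le d$. Write a unit vector as $\theta=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{d-2n}$. For $1/25\le t\le1$, define the odd polynomial map

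$$F_t(\theta)=\Bigl(\bigl(|y|^4-\tfrac{19}{10}|x|^2|y|^2+|x|^4\bigr)y-t|x|^4x,\ \ z\Bigr)\in\mathbb R^{k-1}.$$

We first realize $F_t$ by measures. Let $K$ be the unit ball and let $\mu_1$ be uniform. Integration over hemispheres acts on the spherical harmonics of each odd degree as multiplication by a nonzero constant [23, Section 3.4]. Hence each component of $F_t$ is the hemispherical integral of an odd polynomial, which depends continuously on $t$. Extend these polynomials from the sphere to be constant along rays, and add small multiples of them to the uniform density. This gives a continuous path of $k$-systems with

$$\mu_j\{\xi:\langle\theta,\xi\rangle\ge0\}=\tfrac12+\eta\,(F_t(\theta))_{j-1},\qquad2\le j\le k,$$

for a fixed $\eta>0$.

A convex $2$-partition is cut by a hyperplane. If it nearly bisects all $k$ measures, the hyperplane is close to the origin and its normal $\theta$ makes $|F_t(\theta)|$ small.

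The scalar factor multiplying $y$ in $F_t$ is positive unless $x=y=0$. So at every zero of $F_t$ on the sphere we have $x\ne0$ and $y=\sigma x$, where $\sigma>0$ and

$$q(\sigma):=\sigma^5-\tfrac{19}{10}\sigma^3+\sigma=t .$$

By compactness, continuous partitions with error $\varepsilon$ would give a continuous function $\sigma(t)=|y|/|x|$ with $q(\sigma(t))=t+o(1)$ as $\varepsilon\to0$.

Now $q(\sigma)\ge0.0975\,\sigma$ for $\sigma\ge0$, and $\max_{[0,1]}q<1$. For small $\varepsilon$ it follows that $\sigma(1/25)<1/2$ and $\sigma(1)>1$. So $\sigma$ equals $1/2$ at some time, and equals $1$ at a later time. These times are close to $q(1/2)=0.29375$ and $q(1)=0.1$, respectively. This is a contradiction. ∎

## VII. CONCLUSION

For convex territories that are independent of the load, the heavy-load cost of moving continuously depends on memory and on dimension. Table I summarizes the results.

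**TABLE I.** Best worst-case performance ratio for $m\ge2$ vehicles

| Rule | Plane | Dimension $d\ge3$ |
|---|---|---|
| Jumps allowed [1], [6]–[10] | $1$ | $1$ |
| Continuous, memoryless | exactly $m$ | exactly $m^{d-1}$ |
| Continuous, with memory | at least $1+1/(64m)$; at most $8+o(1)$; at most $2m/(m-3)$ for prime $m\ge7$; exactly $2$ for $m=2$ | $1$ (as an infimum) |

Three questions remain open. First, we have determined the planar ratio with memory only up to a constant factor when $m\ge3$, and we do not know whether it tends to $1$. Second, Algorithm 1 is centralized, and we give no efficient way to find its paths. It would be useful to know whether a distributed rule can keep the ratio bounded. Third, a limit on the speed of the boundaries would connect these results to the transient behavior of the queues.

## REFERENCES

[1] M. Pavone, E. Frazzoli, and F. Bullo, "Distributed and adaptive algorithms for vehicle routing in a stochastic and dynamic environment," arXiv:0903.3624, 2009.

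[2] D. J. Bertsimas and G. van Ryzin, "A stochastic and dynamic vehicle routing problem in the Euclidean plane," *Oper. Res.*, vol. 39, 1991.

[3] D. J. Bertsimas and G. van Ryzin, "Stochastic and dynamic vehicle routing with general demand and interarrival time distributions," *Adv. Appl. Probab.*, vol. 25, 1993.

[4] M. Pavone, A. Arsie, E. Frazzoli, and F. Bullo, "Equitable partitioning policies for mobile robotic networks," arXiv:0903.5267, 2009.

[5] J. G. Carlsson, "Dividing a territory among several vehicles," *INFORMS J. Comput.*, vol. 24, 2012.

[6] S. Bespamyatnikh, D. Kirkpatrick, and J. Snoeyink, "Generalizing ham sandwich cuts to equitable subdivisions," *Discrete Comput. Geom.*, vol. 24, 2000.

[7] T. Sakai, "Balanced convex partitions of measures in $\mathbb R^2$," *Graphs Combin.*, vol. 18, 2002.

[8] P. Soberón, "Balanced convex partitions of measures in $\mathbb R^d$," *Mathematika*, vol. 58, 2012.

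[9] R. Karasev, A. Hubard, and B. Aronov, "Convex equipartitions: the spicy chicken theorem," *Geom. Dedicata*, vol. 170, 2014.

[10] P. V. M. Blagojević and G. M. Ziegler, "Convex equipartitions via equivariant obstruction theory," *Israel J. Math.*, vol. 200, 2014.

[11] A. Akopyan, S. Avvakumov, and R. Karasev, "Convex fair partitions into an arbitrary number of pieces," arXiv:1804.03057, 2018.

[12] I. Axelrod-Freed and P. Soberón, "Bisections of mass assignments using flags of affine spaces," arXiv:2109.13106, 2021.

[13] W. Meulemans, B. Speckmann, K. Verbeek, and J. Wulms, "A framework for algorithm stability," arXiv:1704.08000, 2017.

[14] W. Meulemans, K. Verbeek, and J. Wulms, "Stability analysis of kinetic orientation-based shape descriptors," arXiv:1903.11445, 2019.

[15] F. R. Cohen and E. L. Lusk, "Configuration-like spaces and the Borsuk–Ulam theorem," *Proc. Amer. Math. Soc.*, vol. 56, 1976.

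[16] G. C. Shephard and R. J. Webster, "Metrics for sets of convex bodies," *Mathematika*, vol. 12, 1965.

[17] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[18] M. Bansil and J. Kitagawa, "Quantitative stability in the geometry of semi-discrete optimal transport," *Int. Math. Res. Not.*, 2022.

[19] F. R. Cohen, "The homology of $\mathcal C_{n+1}$-spaces, $n\ge0$," in *The Homology of Iterated Loop Spaces*, Lecture Notes in Math. 533, Springer, 1976.

[20] P. V. M. Blagojević, W. Lück, and G. M. Ziegler, "Equivariant topology of configuration spaces," *J. Topol.*, vol. 8, 2015.

[21] D. P. Sinha, "The (non-equivariant) homology of the little disks operad," arXiv:math/0610236.

[22] K. Matomäki, J. Maynard, and X. Shao, "Vinogradov's theorem with almost equal summands," *Proc. London Math. Soc.*, vol. 115, 2017.

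[23] H. Groemer, *Geometric Applications of Fourier Series and Spherical Harmonics*, Cambridge University Press, 1996.
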